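# Careful Agents With Multiple Unbounded Resources: Rational Synthesis Is Decidable up to an Arbitrarily Small Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Careful rational synthesis asks for an equilibrium that meets a temporal specification and never depletes the common resources. It is undecidable with two unbounded resources. We keep the resources unbounded, and let a history-dependent regulator alter each of them by at most $\varepsilon$ per move. We show that the infimum of the rates $\varepsilon$ that make a game solvable can be computed to any precision. This holds on finite turn-based arenas with pure strategies, for any number of agents and resources, and for every solution concept definable in monadic second-order logic. The unregulated problem is decided on every instance whose answer is stable under some positive drift. Whether the infimum is zero is undecidable.

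The results follow from a theorem on two-player parity games with any number of counters and zero tests. For every rational $\delta>0$, one can compute either a strategy with which one player wins the exact game, or a strategy with which the other wins by adding a drift of at most $\delta$ per move. We give no complexity bound.

## 1 Introduction

Agents that share a battery, a tank and a warehouse affect each other through the stocks that they leave behind. A joint plan must keep these stocks nonnegative. It must also be an equilibrium, and an agent who fails under the plan will abandon it as soon as he can afford a better one. A plan can thus be ruined by a surplus as well as by a shortage.

Rational synthesis was introduced in [10], and its non-cooperative form in [14]. Both were later studied with common resources and careful agents [6, 8]. Condurache, Dima, Jitaru, Oualhadj and Troquard [7] proved that the cooperative problem is undecidable with two resources. They recovered decidability by bounding the storage, and proposed to study how quantities such as weights can be chosen so that a solution exists. Exact questions of this kind are delicate: parameter synthesis for the related two-clock timed automata is undecidable with two parameters [19].

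We leave the storage unbounded and ask how much the costs must be corrected, move by move, for a solution to exist.

**Example 1.** There are two resources, initially $(0,0)$. Player 1 may repeat a loop of cost $(+1,+1)$, and then passes the turn at no cost. Player 2 enters either a sink $\bigcirc$ at cost $(-10,0)$, or a sink $\Box$ at cost $(0,-8)$. Both sinks have a loop of cost $(+1,+1)$. Player 1 and the system want $\bigcirc$, and Player 2 wants $\Box$. Whenever $\bigcirc$ is affordable, so is $\Box$. There is no solution.

Now let a regulator add or remove up to $\varepsilon$ of each resource at each move. A plan with $k$ loops can be made a solution exactly when $k+(k+2)\varepsilon\ge 10$ and $k-(k+2)\varepsilon<8$. The best choice is $k=9$, so the critical rate is $1/11$.

Section 3 shows that one cannot decide whether the critical rate is zero. Section 5 shows that it can always be approximated, for cooperative and non-cooperative synthesis, and for Nash and subgame-perfect equilibria. The main work is in Section 4, which reduces parity games with $d$ counters to parity games with one counter, up to an arbitrarily small drift.

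That robustness can restore decidability is an old idea [11, 3, 12]. For perturbed reachability, the usual argument covers a compact domain with finitely many small cells [5]. Our domain is unbounded, and a counter may be transferred back and forth while remaining far larger than a second counter and far smaller than a third. Lossy counter machines allow errors of unbounded size, and recurrence is undecidable for them [16]. Multi-energy parity games are decidable but have no zero tests [2]. Games on vector addition systems are undecidable from dimension two [1].

The proof borrows two ideas. Minimising a penalised distance between two plays comes from extremal aiming [13] and the doubling of variables [9]; see also [4]. Summarising the lower part of a graph by a reachability relation comes from two-way automata [18, 20].

## 2 Games on finite graphs

### 2.1 Arenas, strategies and regulators

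**Arenas.** An arena is a finite graph without dead ends. It has an initial state $s_0$, an owner and a set of atomic propositions for each state, and a cost in $\mathbb Z^d$ for each edge, with $d\ge1$. Histories and plays are the finite and infinite paths from $s_0$. A strategy chooses a successor after each history ending in a state of its player. A profile has one strategy per player and determines one play, its outcome.

**Regulators.** A regulator $r$ maps each history with at least one edge to $\mathbb R^d$. Its *rate* is $\sup_h\|r(h)\|_\infty$. The stocks are given by $\mathsf{st}(s_0)=0$ and
$$\mathsf{st}(hs)=\mathsf{st}(h)+\mathsf{cost}(\mathsf{last}(h),s)+r(hs).$$
A history is *depleted* if some stock is negative at one of its prefixes. The regulator *acts above $\ell$* if $r(hs)_k=0$ whenever $\mathsf{st}(h)_k\le\ell$.

### 2.2 Objectives and solution concepts

Each player $i$ has an LTL objective $\mathsf{Obj}_i$, and the system has an LTL objective $\mathsf{Obj}$. Player $i$ wins a play if it satisfies $\mathsf{Obj}_i$ and is never depleted. A play is *good* if it satisfies $\mathsf{Obj}$ and is never depleted. A profile is a Nash equilibrium if no losing player can win by changing only his own strategy.

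The *cooperative* problem asks for an equilibrium with a good outcome. For $r=0$ it is the problem of [7]. The *non-cooperative* problem asks for a strategy of Player 1 such that, once it is fixed, every equilibrium of the other players has a good outcome.

### 2.3 Regulated rational synthesis

Label each node of the tree of histories with its last state and with whether it is depleted under $r$. A *query* is a monadic second-order (MSO) sentence $\varphi$ about this tree, and $r$ *satisfies* $\varphi$ if the tree does.

Strategies and plays are sets of nodes, and LTL properties of a play are MSO-definable. Both problems above are therefore queries. So are their versions for subgame-perfect equilibria.

The *critical rate* $\varepsilon^*$ is the infimum of the rates of the regulators that satisfy $\varphi$. An instance is *stable* if, for some $\delta>0$ and some $\ell$, all regulators of rate at most $\delta$ acting above $\ell$ give $\varphi$ the same truth value.

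## 3 Undecidability

We adapt the checking gadget of [7]. Let $M$ be a deterministic two-counter machine, started with empty counters.

**Construction.** There are three resources. A counter value $n$ is represented by the stock $4n+1$, and an initial edge has cost $(1,1,0)$. Each instruction is a state of Player 1, and an increment adds $4$.

At a test, Player 1 either subtracts $4$ and takes the nonzero branch, or moves at no cost to a state of Player 2. There, Player 2 either takes the zero branch at no cost, or enters a sink $W_2$. The latter edge costs $-3$ on the tested resource and $+1$ on the others.

From each non-halting instruction, Player 1 may also enter a sink $W_1$ at cost $(0,0,-1)$. The halting instruction is a sink, and all sinks have a loop of cost $(1,1,1)$. Put $\mathsf{Obj}=\mathsf{Obj}_1=\Diamond W_1$ and $\mathsf{Obj}_2=\Diamond W_2$.

**Proposition 2.** *The machine $M$ halts iff the cooperative problem has $\varepsilon^*>0$.*

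*Proof.* **Left to right.** Suppose that the faithful play halts after $N$ moves, and take a rate below $1/(N+1)$. For $N+1$ moves, each stock differs from its nominal value by less than $1$.

A good outcome must leave the faithful play within $N$ moves. Leaving it for $W_1$, or by a false decrement, depletes a resource. Leaving it for $W_2$ violates $\mathsf{Obj}$. After a false claim of zero, Player 2 wins by deviating to $W_2$. So there is no solution.

**Right to left.** Suppose that $M$ does not halt, and let $\varepsilon>0$. The regulator adds $\varepsilon$ to the third resource at each move. The players simulate $M$ for at least $1/\varepsilon$ moves, and then Player 1 enters $W_1$. Any deviation of Player 2 depletes the tested resource. Hence $\varepsilon^*=0$. ∎

**Theorem 3.** *Whether $\varepsilon^*=0$ is undecidable for the cooperative problem with two players, three resources and reachability objectives.*

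## 4 Counter games

### 4.1 Counter games and assistance

A *counter game* has finitely many states, each with a priority and an owner, Eve or Adam. It has $d$ counters, a threshold $C$, and finitely many transitions $(q,o,w,q')$, where $o\in\{0,\dots,C\}^d$, $w\in\mathbb Z^d$ and $w\ge -o$.

A position is a state together with a vector $x\ge0$; we often denote it by $x$. Its *observation* is $(\min(\lfloor x_k\rfloor,C))_k$. In state $q$ with observation $o$, the owner chooses a transition $(q,o,w,q')$, and $w$ is added to $x$. We assume that such a transition always exists. The counters start at zero. Eve wins if the highest priority seen infinitely often is even.

A counter is *large* if it exceeds $C+1$. A player who is *assisted at rate* $\delta\le1$ may, after every move of either player, change each large counter by at most $\delta$. With *unit assistance*, the changes are $-1$, $0$ or $1$. Until Theorem 10 we use only unit assistance, so positions are integral.

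### 4.2 Comparing two scales

We add a counter $0$, which ranges over $\mathbb Z$ and always counts as large. No transition observes or changes it. Let $|\cdot|$ be the Euclidean norm, and let the integer $V\ge1$ bound the length of a move with its assistance.

**Constants.** For $0\le j\le d$, put
$$\gamma_j=\frac{120^{-j}}{10V},\qquad \eta_d=\frac1{10},\qquad \zeta_j=\gamma_j\eta_j,\qquad \eta_{j-1}=\frac{\zeta_j}{10},$$
$$\kappa=\frac{\zeta_0}{100},\qquad \beta=1+\kappa,\qquad \theta_j=2^{j-d-1}\kappa .$$
Let $\Delta$ be the least integer with $\beta^\Delta\ge2$, and put $\nu_j=2\Delta(d-j)$. Take an integer $\Lambda\ge 10(C+V+d)/\theta_0$, and write $[n]=\Lambda\beta^n$. Integers $1=a_0<b_0<a_1<b_1<\dots<a_d$ will be computed during the proof.

**Labels.** Let $S\subseteq\{1,\dots,d\}$ have $j$ elements. A *labelling* of $x$ over $S$ gives each $k\in S$ a label $n_k\in\mathbb N$ such that

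- $n_k=0$ and $x_k\le[1]$, or
- $n_k\ge1$ and $|x_k-[n_k]|\le3\kappa[n_k]$.

The *canonical* label is the largest $n$ with $[n]\le x_k$, or $0$ if there is none. The *height* is the largest label, or $0$ if $S$ is empty.

Consider two labelled positions that have the same state, the same counters of label $0$, and the same values on those counters. They are *aligned* if all their labels agree. They are *$\nu$-similar* if one enumeration of $S$ sorts both labellings, as $n_1\le\dots\le n_j$ and $n'_1\le\dots\le n'_j$, and for all $1\le i<j$:

- (a) the first $i$ labels agree, or $n_i,n'_i\ge b_i$;
- (b) the gaps $n_{i+1}-n_i$ and $n'_{i+1}-n'_i$ are equal, or are both at least $b_i+\nu$.

Similarity is an equivalence with finitely many classes. The *type* of a labelled position is its alignment class if its height is below $a_j$. Otherwise it is its $\nu_j$-similarity class among the positions of height at least $a_j$. There are finitely many types.

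**Room.** Fix two sets $X,Y$ of positions. They will be sets in which the two opposing players can keep the play. A pair $(x,y)\in X\times Y$ has *room* $(R,R')$ over $S$ if the following holds for all $x'\in X$ and $y'\in Y$ with $|x'-x|\le R$ and $|y'-y|\le R'$.

- In both $x'$ and $y'$, the counters outside $S\cup\{0\}$ exceed $C+1+V$.
- If $x'$ and $y'$ have the same state and observation, some enabled transition leads from $x'$ into $X$, and from $y'$ into $Y$ whatever unit assistance follows.

The next proposition lets similar positions advance together, even at very different scales. It also lets us steer their relative displacement.

**Proposition 4.** *Let $|S|=j$ and $F=\{0,\dots,d\}\setminus S$. Let $x\in X$ and $y\in Y$ be $0$-similar over $S$, with heights $n,n'$, and let $|n''-n'|\le1$. Suppose that $n,n'\ge a_j$, or that $x,y$ are aligned and $n''=n$. Suppose also that they have room $(\eta_j[n],\eta_j[n''])$.*

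*Then for every $u\in\mathbb R^F$ with $|u|\le\zeta_j$ there are $\nu_j$-similar $\tilde x\in X$ and $\tilde y\in Y$ such that:*

1. *$|\tilde x-x|\le\eta_j[n]$ and $|\tilde y-y|\le\eta_j[n'']$;*
2. *the height of $\tilde y$ minus that of $\tilde x$ is $n''-n$, and they are aligned if $n''=n$;*
3. $\displaystyle\left|\frac{(\tilde y-y)_F}{[n'']}-\frac{(\tilde x-x)_F}{[n]}-u\right|\le\theta_j.$

We call this a *step* with *target* $n''$ and *offset* $u$. By default $n''=n'$ and $u=0$. By item 1, the heights of $x$ and $\tilde x$ differ by at most $\Delta$.

### 4.3 Proof of Proposition 4

**The aligned case.** Suppose that $x,y$ are aligned and $n''=n$. Make $\lceil\zeta_j[n]\rceil$ common moves. On $F$, use the assistance to add an integer rounding of $[n]u$. On each $k\in S$, use it to reduce $|x_k-y_k|$ by one per move.

This difference is at most $6\kappa[n_k]$, and it is zero if $n_k=0$. So it vanishes before the last move, and both values exceed $\Lambda/2$ as long as they differ. The observations therefore agree throughout. The final positions agree on $S$, and we label them canonically. Items 1–3 follow from the choice of constants.

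This proves the case $j=0$. Assume now the proposition for $j<d$. It remains to prove it for $j+1$ when both heights are at least $a_{j+1}$.

**Setting.** Call the given positions $x^\circ,y^\circ$. Write their set of labelled counters as $S\cup\{k\}$, where $k$ has the largest label in both, and let $F=\{0,\dots,d\}\setminus S$. Let $m$ be the height of $x^\circ$, and $m'$ the target. Put
$$D=[m],\qquad D'=[m'],\qquad E=m'-m.$$
We write $\eta,\zeta,\theta$ for $\eta_j,\zeta_j,\theta_j$, and put $\mu=\gamma_j/20$ and $\rho=\mu\theta$.

From now on, a *pair* consists of $x\in X$ and $y\in Y$, labelled over $S$ and of the same type. Its heights are denoted by $n,n'$, and its *shift* is $n'-n$. The distance between $(x,y)$ and $(x',y')$ is $|x-x'|/D+|y-y'|/D'$.

Within distance $\eta_{j+1}/2$ of $(x^\circ,y^\circ)$, counter $k$ is at least $D/2$ and $D'/2$ respectively. Moreover $[n]\le2D$ and $[n'+1]\le2D'$. So there is room for a step over $S$. All the steps below start within this distance.

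Two heights $n,n'$, or a pair with these heights, are *$t$-matched* if
$$(n=n'\ \text{ or }\ n,n'\ge t)\quad\text{and}\quad(m-n=m'-n'\ \text{ or }\ m-n,\ m'-n'\ge t).$$

Let $T$ be the number of types over $S$. We choose integers $K,g,c,Z$ in this order, each sufficiently large in terms of the earlier constants. We then put $b_j=c+\Delta+1$ and $a_{j+1}=4Z+1$. In particular $Z\ge b_j+\nu_j$. The factors hidden in $O(\cdot)$ are computable from $T$ and $\kappa$ alone, so all these choices are effective. We shall often use $\sum_{l\le h}T[l]=O([h])$.

A $c$-matched pair is *near the top* if $m-n=m'-n'<c$. Otherwise both differences are at least $c$. The first lemma strengthens a matching at a small cost.

**Lemma 5.** *There is a constant $L=O(1)$ with the following property. Take a $c$-matched pair that is not near the top, within distance $\eta_{j+1}/3$ of $(x^\circ,y^\circ)$. Within distance $O(\beta^{-c})$ of it there is a $Z$-matched pair with $m-n,\ m'-n'\ge c-3L$. This pair is aligned if its heights are equal, and they are equal if $E=0$.*

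*Proof.* We first describe how to *push* the shift down to a given value. Keep the initial positions, and repeatedly make a step with target $n'-1$. After each step, apply these rules.

- If a kept $X$-position has the type of the new one, and is higher by an amount in $[0,T\Delta]$, return to it. Otherwise keep the new one.
- Do the same on the $Y$-side, with "lower" in place of "higher".

Each round lowers the shift by at least $1$ and at most $1+2T\Delta$. Once the shift is within $1+2T\Delta$ of the goal, finish with plain steps of target $n'-1$.

Successive record lows among the kept $X$-positions differ in height by at most $\Delta$. If there were $T+1$ records, two of the first $T+1$ would have the same type, and the later one would not have been kept. The same holds for record highs on the $Y$-side. Hence, for some constant $L>\Delta$, the $X$-height never falls more than $L$ below its initial value, and the $Y$-height never rises more than $L$ above its own. We take $L$ to bound also the change of height in one round.

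On each side, the kept positions differ in type or height, and each is one step away from an earlier one. So that side moves by $O([h])$, where $h$ is its greatest height. Pushing the shift up is symmetric.

We now prove the lemma. If $n=n'<c$, one step suffices. Otherwise $n,n',m-n,m'-n'$ are all at least $c$. Assume $E\ge0$; the other case exchanges the two sides.

First, if the shift exceeds $E$, push it down to $E$. If it is negative, push it up to $0$. The four quantities stay at least $c-L$. From now on the shift lies in $[0,E]$, so that $n\le n'$ and $m-n\le m'-n'$.

Second, if $n\le m/2$, push the shift down to $0$, stopping early if $n$ exceeds $m/2$. Otherwise push it up to $E$, stopping early if $n\le m/2$. The four quantities stay at least $c-2L$. All these steps are legitimate when $c\ge a_j+4L$.

Finish with one more step. The result is $Z$-matched in each case:

- after an early stop, all four quantities are at least $Z$;
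- after reaching shift $0$, the heights are equal and $m-n,\ m'-n'\ge Z$;
- after reaching shift $E$, we have $m-n=m'-n'$ and $n,n'\ge Z$.

The last step aligns the pair if its shift is $0$. ∎

**Columns.** A *column* is a finite graph whose vertices are pairs (type, level), with levels in $\mathbb N$. Each edge changes the level by at most $\Delta$, and its weight is a multiple of $\zeta/10$ in $[-2,2]$. One vertex is marked as the start, and some are marked as terminal.

The *profile* of level $l$ consists of the following data, with levels counted relative to $l$.

- The marked, weighted subgraph on the levels from $l-K$ to $l+K$.
- Reachability in the subgraph on the levels below $l-K+\Delta$. We restrict this relation to the vertices of level at least $l-K$, together with the start if it lies in that subgraph.

The number of profiles has a computable bound $P$, independent of $c$ and $Z$. Put $c^+=c+3\Delta$.

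**Lemma 6.** *Let $\Gamma$ be a column with levels $0,\dots,m$ and start at level $n_0$. Let $n_0,n'_0$ be $Z$-matched. Then there are a column $\Gamma'$ and integer maps $f,\psi$ on its levels such that:*

1. *level $i$ of $\Gamma'$ has the profile of level $f(i)$ of $\Gamma$;*
2. *at the level of the start, $f=n_0$ and $\psi=n'_0$;*
3. *$f(i),\psi(i)$ are $c^+$-matched;*
4. *$\psi(i+1)-\psi(i)$ is $1$ or $2$. The value $2$, called a skip, occurs at most once in $2K$ consecutive levels, and only where $\psi$ lies in $[c^+,m'-c^+]$.*

*Proof.* The reachability relation for level $l+1$ is determined by the profile of $l$. Indeed, the vertices being added have no neighbour below level $l-K$. Thus, when two levels have the same profile, the layers between them can be deleted or repeated, and each resulting layer has the profile of the layer it copies.

The start cuts $[c^+,m-c^+]$ into at most two intervals. Likewise $n_0'$ cuts $[c^+,m'-c^+]$, which gives each interval a desired length. Either an interval already has this length, or both lengths are at least $Z-2c^+$.

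In the second case, a profile repeats among any $P+1$ consecutive levels. By deletions or repetitions, bring the length to at most $P$ below the desired one. Make up the difference by skips, spaced $2K$ apart from each other and from the ends of the interval. There is space for them when $Z$ is large. Let $f$ send each layer to the layer it copies, and put $\psi(0)=0$. ∎

For a unit vector $p\in\mathbb R^F$, define the *gains*
$$G^\pm(v)=\pm\,p\cdot v_F-3\mu|v|.$$
They are superadditive and positively homogeneous, and $|G^\pm(v)|\le2|v|$. A step with offset $\zeta p$ satisfies
$$\frac{G^-(\tilde x-x)}{[n]}+\frac{G^+(\tilde y-y)}{[n'']}\ \ge\ \zeta-\theta-6\mu\eta\ \ge\ \frac\zeta2 .\tag{1}$$
The next lemma turns this gain at the scales $[n],[n'']$ into a gain at the scales $D,D'$.

**Lemma 7.** *Let $(x^*,y^*)$ satisfy the hypotheses of Lemma 5. For every unit vector $p$, there is a $c$-matched pair $(x,y)$, at some distance $t\le\rho$ from it, with*
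$$\frac{G^-(x-x^*)}D+\frac{G^+(y-y^*)}{D'}+\mu t>0.\tag{2}$$

*Proof.* Let $(x_0,y_0)$ be the pair given by Lemma 5, with heights $n_0,n_0'$.

*A column for $X$.* Take a vertex $v=(\tau,l)$ whenever some labelled $x\in X$ of type $\tau$ and height $l$ has $|x-x^*|\le\rho D/2$. Among these finitely many positions, let $x(v)$ maximise $G^-(x-x^*)$, and let $\alpha(v)$ be the maximum. The vertex is terminal if $l\ge m-g$ or $|x(v)-x^*|\ge\rho D/4$.

Draw an edge from a nonterminal $v=(\tau,l)$ to $v'=(\tau',l')$ if $|l'-l|\le\Delta$ and $\alpha(v')-\alpha(v)\ge-[l]$. Its weight $\omega$ is
$$\min\bigl(1,\ (\alpha(v')-\alpha(v))/[l]\bigr),$$
rounded down to a multiple of $\zeta/10$. The start $v_0$ is the vertex of $x_0$. Let $\Gamma$ be the part reachable from $v_0$.

For a walk of $\Gamma$, let $\mathrm{val}$ be the sum of $\omega[l]$ over its edges, where $l$ is the level of the source. Then
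$$\mathrm{val}\le\alpha(\text{last vertex})-\alpha(\text{first vertex}).\tag3$$
We have $\alpha(v_0)\ge-O(\beta^{-c})D$. Applying (3) to simple paths gives $\alpha(v)\ge-O(\beta^{-g})D$ throughout $\Gamma$.

*Transplanting walks.* Take $\Gamma',f,\psi$ from Lemma 6. For a walk of $\Gamma'$, put
$$\mathrm{size}=\sum[\psi(i)],\qquad \mathrm{loss}=\sum\omega\,[\psi(i)],$$
summing over its edges, where $i$ is the level of the source. Sources have $\psi(i)<m'-g$. So a simple path has size $O(\beta^{-g})D'$.

Let $\pi$ be a simple cycle of $\Gamma'$, or a simple path from the start to a vertex with $f\ge m-g$. Let $l$ be its highest level. In the second case $l$ is its last level, and the start lies below $l-K$, provided $c\ge g+K+4L$. In both cases $\mathrm{size}(\pi)\ge[\psi(l)]/3$.

Using the common profile of $l$ and $f(l)$, copy into $\Gamma$ the edges of $\pi$ that have both ends at level at least $l-K$. The other edges form $O(1)$ segments, whose endpoints are related in the profile. Replace each segment by a simple path of $\Gamma$ below level $f(l)-K+\Delta$. This yields a walk $\hat\pi$ of $\Gamma$. It is closed if $\pi$ is a cycle. Otherwise it leads from $v_0$ to the copy of the last vertex of $\pi$.

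Normalise $\pi$ by $[\psi(l)]$, and $\hat\pi$ by $[f(l)]$. The segments and their replacements then contribute $O(\beta^{-K})$. On a copied edge the two scale factors differ by a factor of at most $\beta$, since there is at most one skip. As $2\kappa\le\zeta/50$, a large enough $K$ gives
$$\mathrm{loss}(\pi)\le\frac{[\psi(l)]}{[f(l)]}\,\mathrm{val}(\hat\pi)+\frac\zeta5\,\mathrm{size}(\pi).\tag4$$
For a cycle, $\mathrm{val}(\hat\pi)\le0$ by (3).

*A walk for $Y$.* We maintain a vertex $(\tau,i)$ of $\Gamma'$, and a position $y\in Y$ of type $\tau$ whose height is within $1$ of $\psi(i)$. We begin with the start and $y_0$.

At a nonterminal vertex, make a step from $(x(\tau,f(i)),y)$ with target $\psi(i)$ and offset $\zeta p$. By Lemma 6(3), the step is legitimate and its two results have the same type.

Its $X$-result is within $\rho D/2$ of $x^*$, since $g$ is large. By superadditivity and the maximality of $\alpha$, it determines an edge of $\Gamma$ with
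$$\omega\ge \frac{G^-(\tilde x-x(\tau,f(i)))}{[f(i)]}-\frac{\zeta}{10}.$$
Follow the copy of this edge in $\Gamma'$, and replace $y$ by $\tilde y$. The new height of $y$ equals the new value of $\psi$, unless the edge crosses a skip. In that case they differ by $1$. By (1),
$$G^+(\tilde y-y)\ge(2\zeta/5-\omega)\,[\psi(i)].$$

Stop at a terminal vertex, or when the size of the walk reaches $\rho D'/4$. Let $v=(\tau,f(i))$ correspond to the last vertex, and put $x=x(v)$. The pair $(x,y)$ is $c$-matched by Lemma 6(3) and (4). Each side contributes at most $\rho/2$ to its distance $t$ from $(x^*,y^*)$.

Decompose the walk into a simple path $\pi$ and simple cycles of total size $\Sigma$. Summing the last inequality, and applying (4) to the cycles, we obtain
$$G^+(y-y^*)\ \ge\ \frac\zeta5\,\Sigma+\frac{2\zeta}5\,\mathrm{size}(\pi)-\mathrm{loss}(\pi)-O(\beta^{-c})D'.$$

There are three ways to stop.

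- The size has reached $\rho D'/4$. Then the left side of (2) is at least $\zeta\rho/20-O(\beta^{-g})$.
- We have $|x-x^*|\ge\rho D/4$. Then it is at least $\mu\rho/4-O(\beta^{-g})$.
- We have $f(i)\ge m-g$. Then $[\psi(i)]/[f(i)]=D'/D$. By (3) and (4),
$$\frac{\mathrm{loss}(\pi)}{D'}\le\frac{\alpha(v)-\alpha(v_0)}D+\frac{\zeta\,\mathrm{size}(\pi)}{5D'}.$$
Since $G^-(x-x^*)=\alpha(v)$, the left side of (2) is at least $\zeta\beta^{-g}/15-O(\beta^{-c})$.

The first two bounds are positive for large $g$. The third is then positive for large $c$. ∎

**The induction step.** Extend the given offset $u$ to $F$ by putting $u_k=x^\circ_k/D-y^\circ_k/D'$. Then $|u_k|\le8\kappa$.

Make a first step over $S$ from $(x^\circ,y^\circ)$. If $m-n<b_j$, use the target $n+E$, which is within $1$ of $n'$ by (b). Otherwise use the target $n'$. By (a) and (b), the step is legitimate and produces a $c$-matched pair.

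For a pair $(x,y)$, let $t^\circ$ be its distance from $(x^\circ,y^\circ)$, and define
$$z=u-\frac{(y-y^\circ)_F}{D'}+\frac{(x-x^\circ)_F}{D},\qquad \Phi=|z|+\mu t^\circ .$$
Let $(x^*,y^*)$ minimise $\Phi$ among the $c$-matched pairs. The minimum exists because each sublevel set is finite. The first step shows that
$$\Phi(x^*,y^*)\le\zeta_{j+1}+8\kappa+5\eta\le2\zeta_{j+1}.$$
Hence $t^\circ\le\eta_{j+1}/3$ at the minimiser. Write its residual as $z=Rp$, with $R\ge0$ and $|p|=1$.

Suppose that the minimiser is near the top, and put $\lambda=[n]/D=[n']/D'\le2$. If $R>\lambda\zeta$, a step with offset $\zeta p$ lowers $\Phi$ by at least $\lambda(\zeta-\theta-2\mu\eta)>0$. This is impossible. So we can make a step with offset $Rp/\lambda$, and it leaves $|z|\le2\theta$.

Suppose that the minimiser is not near the top, and that $R>\theta$. We have
$$|Rp-v|\le R-p\cdot v+\frac{|v|^2}{2R},$$
and $t^2/(2R)\le\mu t$ for $t\le\rho$. So passing to the pair of Lemma 7 lowers $\Phi$ by at least the left side of (2). This is impossible too. Hence $R\le\theta$, and Lemma 5 gives a pair with $|z|\le2\theta$ when $c$ is large.

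In both cases we obtain a $Z$-matched pair $(\tilde x,\tilde y)$ within distance $\eta_{j+1}/2$ of $(x^\circ,y^\circ)$, with $|z|\le\theta_{j+1}$. It is aligned if its heights are equal, and they are equal if $E=0$. This gives items 1 and 3 of the proposition.

It remains to label $k$. The choice of $u_k$ gives $|\tilde y_k/D'-\tilde x_k/D|\le\kappa/2$. Give $\tilde x_k$ its canonical label $l$, so that $|l-m|\le\Delta$. Then $l+E$ is a valid label for $\tilde y_k$.

If $m-n$ and $m'-n'$ are both at least $Z$, then $k$ stays on top in both positions, and (b) holds. Otherwise $n'-n=E$. In that case, consider the maximal final block of the sorted counters of $S$ whose two labels differ by $E$. Counter $k$ has the same position relative to this block on both sides, and it lies at most $2\Delta$ below its top. If $i\ge1$ counters lie under the block, the gap above them is at least $b_i+\nu_j$ on both sides. Inserting $k$ leaves it at least $b_i+\nu_{j+1}$. So (b) holds again.

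Below $k$, condition (a) follows from similarity over $S$ and from the $Z$-matching. From $k$ upwards, all labels exceed $b_j$. The two positions are thus $\nu_{j+1}$-similar, and item 2 holds. This proves Proposition 4. ∎

### 4.4 Decidability of counter games up to a drift

**Construction.** Extend each state with a *record*. Its value is $\bot$ at the beginning of a phase, and afterwards it is the highest priority entered during the phase. Compute the constants of Proposition 4 for this extended game, and take $S=\{1,\dots,d\}$.

Suppose that a phase begins at height $n$. A later labelled position has a *result*, which consists of its record, its type once the record is reset, and its height minus $n$. We only consider height changes of at most $\Delta$, so there are finitely many results.

A *promise* of a player is a triple $(\tau,n,O)$, where $O$ is a set of results, with the following property. There are a labelled position $x$ of type $\tau$, height $n$ and record $\bot$, and an unassisted strategy of the player from $x$. In every play consistent with this strategy, each position after $x$ and before the first exit from the ball of radius $\eta_d[n]$ around $x$ has its result in $O$, for all its labellings.

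Being a promise is decidable, as it amounts to finitely many finite safety games. The promise *applies* at $(\tau,n')$ if $n'=n$ or $n,n'\ge a_d+\Delta$.

**Lemma 8.** *Suppose that a promise $(\tau,n,O)$ applies at $(\tau,n')$. From any labelled position $y$ of type $\tau$ and height $n'$, its player can force, with unit assistance, a nonempty finite play whose last position has a labelling with result in $O$.*

*Proof.* Suppose not. Let $X$ consist of the positions reached from $x$ under the promised strategy, up to and including the first exit from the ball. Let $Y$ consist of $y$ and of all positions with record other than $\bot$ from which the assisted player cannot force such a result.

The pair $(x,y)$ has room for a step. At a state of the player, take the transition of the promised strategy; no choice of his leaves $Y$. At a state of the opponent, take a transition that stays in $Y$ under every assistance; no choice of the opponent leaves $X$.

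Make a step with offset $\zeta_d$ on counter $0$. No transition changes this counter, so $\tilde y\ne y$. The common record of $\tilde x$ and $\tilde y$ is therefore not $\bot$. They have the same type and the same change of height, and hence the same result. This result lies in $O$, which contradicts $\tilde y\in Y$. ∎

**Proposition 9.** *Given a counter game, one can compute a player and a computable strategy with which that player wins under unit assistance.*

*Proof.* A finite set of promises of a player defines a one-counter parity game on the pairs (type, height). The player chooses a promise that applies, and loses if there is none. His opponent chooses a result in it, which gives a priority and the next pair. Such games are solvable, with computable winning strategies [21]. If the player wins from the initial pair, then by Lemma 8 he wins the counter game with unit assistance. Each phase is a finitely branching reachability game, so a strategy for it can be found by search.

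For $N=1,2,\dots$, solve this game for both players, using their promises of height at most $N$. Stop when one of them wins his own game.

To see that this terminates, note that some player wins the exact counter game [15]. For large $N$, all his promises are available wherever they apply, since there are finitely many pairs $(\tau,O)$. In the one-counter game, he maintains an exact history that is consistent with his winning strategy. Its last position is labelled with the current type and height.

He promises precisely the results that his strategy can produce from there before leaving the ball. When the opponent chooses one, he extends the history accordingly. The highest priority seen infinitely often is the same in the two plays, so he wins. ∎

**Theorem 10.** *There is an algorithm that takes a counter game and a rational $0<\delta\le1$, and returns one of the following:*

- *a computable strategy with which Adam wins the exact game;*
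- *a computable strategy with which Eve wins when assisted at rate $\delta$.*

*The same holds with the players exchanged.*

*Proof.* Measure the counters in units of $1/t$, for an integer $t\ge4/\delta$. After each move, give Eve an extra move of least priority. In it she may change by at most two units each counter that is large in the original game. Set the threshold of this new game above the original $C+1$ by more than the largest absolute update plus ten units. Apply Proposition 9.

If Eve wins with unit assistance, her changes total at most four units per original move. So she wins the original game when assisted at rate $\delta$.

If Adam wins with unit assistance, he plays the exact game by simulating the new one. He imagines that each extra move of Eve cancels his assistance since her previous extra move. These moves are legal, by the choice of threshold. The imagined and real counters then differ only where both exceed the original $C$. The same original transitions are enabled in both plays, so Adam wins. ∎

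## 5 Regulated resources and decidability

**Theorem 11.** *There is an algorithm that takes an arena with any number of resources, a query $\varphi$, and rationals $\varepsilon\ge0$ and $\delta>0$, and does one of the following:*

- *it reports correctly that no regulator of rate at most $\varepsilon$ satisfies $\varphi$;*
- *it returns a computable regulator of rate at most $\varepsilon+\delta$ that satisfies $\varphi$.*

*If $\varepsilon=0$, the regulator can be required to act above any given integer $\ell$.*

*Proof.* Translate $\varphi$ into a nondeterministic parity tree automaton [17]. Choose an integer $t\ge1/\delta$ with $t\varepsilon\in\mathbb N$, and measure the stocks in units of $1/t$.

We build a counter game whose counters hold the stocks. Its states record the arena state, the automaton state and a depletion flag. A round has two moves.

1. Eve chooses a transition of the automaton. For each successor $s'$ of the current arena state $s$, she also chooses $e_{s'}\in\mathbb Z^d$ with $\|e_{s'}\|_\infty\le t\varepsilon$.
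2. Adam chooses $s'$, and $t\cdot\mathsf{cost}(s,s')+e_{s'}$ is added to the counters.

If a counter would become negative, the flag is set instead, and no further updates are made. With a large enough threshold, the observation detects this case. The priorities are those of the automaton. Apply Theorem 10 with rate $1/2$.

Suppose that a regulator of rate at most $\varepsilon$ satisfies $\varphi$. Replace each stock by $\lfloor t\cdot\mathsf{st}(h)\rfloor$. The depleted histories do not change. The corrections become integers of absolute value less than $t\varepsilon+1$, hence at most $t\varepsilon$. Together with an accepting run, they give Eve a winning strategy in the exact game. So if Adam wins the exact game, the negative report is correct.

Otherwise we obtain an assisted winning strategy for Eve. It defines a regulator, by adding $e_{s'}$ to the assistance used in the round. In a round that sets the flag we count only the assistance before Adam's move, and afterwards the regulator is zero. Its rate is at most $\varepsilon+1/t$. The strategy also defines an accepting run on its tree, so it satisfies $\varphi$.

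If $\varepsilon=0$, the regulator consists of the assistance alone, which touches only large counters. A large enough threshold then makes it act above $\ell$. ∎

For a synthesis query, the automaton can guess the strategies being sought in its states. The algorithm then returns them along with the regulator.

**Theorem 12.** *For every number of unbounded resources and every query, and in particular for careful cooperative and non-cooperative synthesis with LTL objectives:*

1. *one can decide whether $\varepsilon^*$ is finite and, if so, compute it to any given precision;*
2. *there is a procedure for the unregulated problem that never errs and that halts on every stable instance.*

*Proof.* Let $W$ be the largest absolute value of a cost entry. Every regulator has the same depleted histories as one of rate at most $W+1$. Indeed, the latter can hold the stocks at $0$, and lower one to $-1$ where depletion first occurs. So $\varepsilon^*$ is infinite or at most $W+1$.

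Apply Theorem 11 with $\varepsilon=0,\delta,2\delta,\dots$, up to the first value that is at least $W+1$. If no regulator is returned, then $\varepsilon^*=\infty$. Otherwise the first $\varepsilon$ for which one is returned is within $\delta$ of $\varepsilon^*$.

For item 2, take $N=1,2,\dots$ and apply Theorem 11 to both $\varphi$ and $\neg\varphi$, with $\varepsilon=0$, $\delta=1/N$ and $\ell=N$. A negative report for either sentence settles the unregulated instance. If the instance is stable and $N$ is large, one of the two calls cannot return a regulator, so it gives such a report. ∎

The procedure of item 2 does not need to know the margin of stability. It halts in particular whenever the stocks are bounded over all undepleted histories.

## 6 Conclusion

The undecidability of careful rational synthesis depends on exact accounting of large stocks. Once an arbitrarily small drift is tolerated, every MSO-definable solution concept can be treated with any number of unbounded resources. The critical rate of regulation can be approximated, although it cannot be tested for zero. The underlying theorem applies to all parity games on counters that are compared with constants.

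Two questions remain open. Our algorithm is a search whose termination follows from determinacy, and the complexity of the approximation problem is unknown. We also do not know whether Theorem 10 extends to tests that compare counters with each other.
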